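# What Does Sketch Online Discriminant Analysis Converge To? A Soft-thresholding Law for Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch online Discriminant Analysis (SoDA) learns a Fisher discriminant model from a stream. It stores the class means and a Frequent Directions sketch, and obtains the within-class covariance matrix by subtraction. However, the known guarantees improve only when the sketch grows. In this work, we ask what is learned when the sketch size $\ell$ is fixed and the stream grows. We show that whenever the second moments of the stream converge to $\Sigma$, the normalized sketch with $\ell+1$ rows converges to $(\Sigma-\tau I)_+$, where $\tau$ is exactly the classical worst-case error bound. For $N$ independent or randomly ordered samples, the law holds in spectral norm up to $\tilde O(\sqrt{\nu/N})\,\tau$, where $\nu$ bounds a leverage score whose mean is $\ell+1$. No eigenvalue gap, condition number or effective rank enters, and for independent samples the rate is optimal up to logarithms. Larger buffers obey a corresponding law with two thresholds. It follows that SoDA performs discriminant analysis with a *negative* ridge. Under isotropic noise, every component to which it assigns a nonnegative eigenvalue has a Fisher score tending to zero. After a scalar correction, it matches offline discriminant analysis on the principal components above the threshold.

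## I. Introduction

A person re-identification system receives high-dimensional samples for as long as its cameras run. To train Fisher discriminant analysis (FDA) in this setting, Li, Zhong and Zheng [1] proposed SoDA. It compresses the data matrix $X\in\mathbb R^{N\times d}$ into a Frequent Directions sketch $B$ [2], and subtracts the exact contribution of the class means from $B^TB/N$. The resulting matrix $\tilde S_w$ replaces the within-class covariance matrix $S_w$.

However, the analysis in [1] concerns a growing sketch, whereas in deployment it is the stream that grows. The best general guarantee for the sketch [3], [4] is
$$0\preceq X^TX-B^TB\preceq N\tau I,\qquad \tau=\min_{0\le k\le\ell}\frac{\sum_{i>k}\lambda_i(X^TX/N)}{\ell+1-k}.$$
The normalized bound does not decrease with $N$, and it does not say in which directions the error lies. Those directions matter for SoDA. The whole error of the total scatter is charged to the smaller matrix $S_w$, which is then inverted.

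In this paper, we identify the error matrix itself. For the sketch with $\ell+1$ rows, we prove that
$$S_w-\tilde S_w=\frac{X^TX-B^TB}{N}\longrightarrow\min(\Sigma,\tau)$$
on every stream with $X^TX/N\to\Sigma$, where the minimum is applied to each eigenvalue (Theorem 1). Our main result is a finite-sample form of this law, with an error that is small relative to $\tau$ (Theorem 2). In particular, on any sufficiently incoherent matrix with shuffled rows, one pass nearly reproduces offline soft-thresholding of $X^TX$. Both theorems are proved for a general buffer size, including the $2\ell$ rows used in [1]. We then show that SoDA can reject every informative direction (Theorem 3), and that adding back the accumulated shrinkage gives a guarantee that improves with $N$ (Theorem 4).

Sec. II reviews earlier work and Sec. III describes the algorithm. Sec. IV contains the theorems and their proofs. Sec. V gives examples that test their sharpness, and Sec. VI concludes.

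## II. Related Work

**Frequent Directions.** The sketch is due to Liberty [2]. The tail bound above and its worst-case space optimality are in Ghashami et al. [3]; see also [4]. Aamand et al. [5] determine the order of a weighted worst-case error for Zipfian spectra. These works bound the size of the error. To our knowledge, the limit of the error matrix has not been identified in the literature.

**Stochastic streams.** When the samples are coordinate vectors, the sketch becomes a frequent-items algorithm. For a randomized algorithm of this kind on independent items, Ting [6] proves consistency above a threshold which is the diagonal case of our $\tau$. This is the closest precedent for our limit. Its counter-by-counter analysis is not available when the updates do not commute. Oja's method [7] and the block power method [8] estimate leading eigenvectors from independent or shuffled rows. In comparison, we describe the entire output of a deterministic sketch, including eigenvalues arbitrarily close to its threshold.

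**Sketches in regression and discriminant analysis.** Guarantees for sketched ridge regression [9], [10] and sketched regularized FDA [11] gain accuracy from a larger sketch, a larger ridge or further iterations. Adding back the shrinkage is also an existing idea. Luo et al. [12] add half of it, and the full amount is used in, for example, [13]. We show that the full correction is asymptotically exact above the threshold.

**Reflected processes.** We regard the sketch as a matrix version of Lindley's recursion [14]. The first step of Theorem 1 is Tanaka's energy argument for reflection in a convex set [15]. That argument works in Frobenius norm and loses a square root, so Theorem 2 replaces it with a matrix-valued inequality on each spectral band. Our exponential potential is in the spirit of online PCA [16].

## III. SoDA and Its Compensated Form

Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are padded with zeros when necessary. Scalar functions act on symmetric matrices through their eigenvalues. We write $\|\cdot\|$ for the spectral norm and $\langle\cdot,\cdot\rangle$ for the trace inner product.

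### A. Sketching the Samples

Fix integers $1\le\ell<m$. The buffer $B$ has $m$ rows, initially zero, and each sample $x_t$ is written into a zero row. When no zero row remains, the squared singular values $s_i$ of $B$ are replaced by $(s_i-s_{\ell+1})_+$, and $B$ is rewritten with at most $\ell$ nonzero rows. The basic algorithm of [3] has $m=\ell+1$, and SoDA has $m=2\ell$.

Let $M_t$ be $B^TB$ after $t$ samples. Then $M_0=0$ and
$$M_t=(M_{t-1}+x_tx_t^T-\delta_tI)_+,\qquad \operatorname{rank}M_t<m, \tag{1}$$
where $\delta_t$ is either $0$ or $\lambda_{\ell+1}(M_{t-1}+x_tx_t^T)$. Our estimates hold uniformly over all rules satisfying (1) in which $\delta_t$ is determined by $x_1,\dots,x_t$. They therefore allow the extra shrinking step that SoDA performs after the last sample.

Define
$$A_t=\sum_{s\le t}x_sx_s^T,\qquad R_t=A_t-M_t,\qquad \Delta_t=\sum_{s\le t}\delta_s,\qquad K_t=\Delta_tI-R_t.$$
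The increment $D_t=K_t-K_{t-1}$ is the negative part of $M_{t-1}+x_tx_t^T-\delta_tI$. Also, $R_t-R_{t-1}=\min(M_{t-1}+x_tx_t^T,\delta_t)$. Hence
$$0\preceq D_t\preceq\delta_tI,\qquad M_tD_t=0,\qquad (\ell+1)\delta_t\le\operatorname{tr}(R_t-R_{t-1})\le m\delta_t. \tag{2}$$

### B. Estimating the Within-class Covariance Matrix

Let $\bar x$ be the sample mean and $S_b$ the between-class covariance matrix, so that $A_N/N=S_w+S_b+\bar x\bar x^T$. SoDA uses
$$\tilde S_w=M_N/N-\bar x\bar x^T-S_b=S_w-R_N/N. \tag{3}$$
It selects the generalized eigenvectors of $(P^TS_bP,\,P^T\tilde S_wP)$ with the largest eigenvalues, where $P$ holds leading eigenvectors of $M_N$.

*Compensated SoDA* instead takes the leading generalized eigenvectors of $(S_b,S_w^\sharp)$, where
$$S_w^\sharp=\tilde S_w+(\Delta_N/N)I=S_w+K_N/N\succeq S_w. \tag{4}$$
This requires storing one more number. Eigenvectors with nonzero eigenvalue lie in the span of the sketch rows and class means, so no $d\times d$ matrix is needed.

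### C. The Thresholds

For $\Sigma\succeq0$, let
$$\tau_n(\Sigma)=\min_{0\le k<n}\frac1{n-k}\sum_{i>k}\lambda_i(\Sigma).$$
We write $\tau_+=\tau_{\ell+1}(\Sigma)$ and $\tau_-=\tau_m(\Sigma)\le\tau_+$. When $m=\ell+1$, we call their common value $\tau$. Part (b) of the next lemma is the bound of [3].

**Lemma 1.** *(a) The function $\tau_n$ is continuous, homogeneous, monotone and concave. Moreover, $\lambda_n(\Sigma)\le\tau_n(\Sigma)$ and $\operatorname{tr}\min(\Sigma,\tau_n(\Sigma))=n\tau_n(\Sigma)$.*

*(b) For every stream, $\Delta_t\le\tau_{\ell+1}(A_t)$.*

*Proof.* The tail $\sum_{i>k}\lambda_i$ is the minimum of $\langle Q,\Sigma\rangle$ over orthogonal projections $Q$ of corank at most $k$. This gives the first four properties. Each tail is at least $(n-k)\lambda_n$, so $\lambda_n\le\tau_n$. Consequently,
$$\operatorname{tr}\min(\Sigma,\tau_n)=\min_{k<n}\Big(k\tau_n+\sum_{i>k}\lambda_i\Big)=n\tau_n.$$
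For (b), combine (2) with $R_t\preceq\Delta_tI$ and $R_t\preceq A_t$ to obtain $(\ell+1)\Delta_t\le\operatorname{tr}R_t\le k\Delta_t+\langle Q,A_t\rangle$. ∎

## IV. Theoretical Analysis

### A. The Limit of the Sketch

The first result involves no randomness. By the ergodic theorem, it applies almost surely to every stationary ergodic stream with finite second moments. Put
$$f_t(\lambda)=\max_{0\le s\le t}\big[(t-s)\lambda-(\Delta_t-\Delta_s)\big].$$

**Theorem 1.** *Suppose that $A_N/N\to\Sigma$. Then $\|M_N-f_N(\Sigma)\|=o(N)$, and for every $\lambda\ge0$,*
$$(\lambda-\tau_+)_+-o(1)\le f_N(\lambda)/N\le(\lambda-\tau_-)_++o(1). \tag{5}$$
*In particular, if $m=\ell+1$, then $M_N/N\to(\Sigma-\tau I)_+$ and $\Delta_N/N\to\tau$.*

*Proof.* We have $f_t(\lambda)=(f_{t-1}(\lambda)+\lambda-\delta_t)_+$. Thus $\bar M_t=f_t(\Sigma)$ satisfies $\bar M_t=(\bar M_{t-1}+\Sigma-\delta_tI)_+$. Let $\bar D_t$ be the corresponding negative part, so that $0\preceq\bar D_t\preceq\delta_tI$ and $\bar M_t\bar D_t=0$. With $E_t=\sum_{s\le t}(D_s-\bar D_s)$,
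$$M_t-\bar M_t=A_t-t\Sigma+E_t.$$
Since $\langle M_t-\bar M_t,D_t-\bar D_t\rangle=-\langle M_t,\bar D_t\rangle-\langle\bar M_t,D_t\rangle\le0$, we obtain
$$\|E_t\|_F^2-\|E_{t-1}\|_F^2\le2\langle E_t,D_t-\bar D_t\rangle\le2d\,\delta_t\|A_t-t\Sigma\|.$$
Now $\max_{t\le N}\|A_t-t\Sigma\|=o(N)$, and Lemma 1 gives $\Delta_N\le N\tau_++o(N)$. Summing shows that $\max_{t\le N}\|M_t-\bar M_t\|=o(N)$. The left inequality in (5) follows from $f_N(\lambda)\ge(N\lambda-\Delta_N)_+$.

The function $f_N$ is nondecreasing and $N$-Lipschitz, so the right inequality follows once $f_N(\tau_-)=o(N)$. Consider the finite set consisting of $\tau_-$ and the eigenvalues of $\Sigma$ below it. We prove $f_N(\lambda)=o(N)$ for its elements in increasing order. Let $k$ be the number of eigenvalues of $\Sigma$, among the first $d$, that are at least $\lambda$.

If $k\ge m$, then $f_N(\lambda)\le\lambda_m(\bar M_N)=o(N)$, because $\lambda_m(M_N)=0$.

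If $k<m$, let $s\le N$ be the last time at which $f_s(\lambda)=0$. For $\lambda'\ge\lambda$, no truncation occurs after time $s$, so
$$f_N(\lambda')-f_s(\lambda')=(N-s)\lambda'-(\Delta_N-\Delta_s).$$
For $\lambda_i<\lambda$, we have $f_s(\lambda_i)=0$ by monotonicity and $f_N(\lambda_i)=o(N)$ by induction. Therefore (2) gives
$$m(\Delta_N-\Delta_s)\ge\operatorname{tr}(R_N-R_s)=k(\Delta_N-\Delta_s)+(N-s)\sum_{i>k}\lambda_i+o(N).$$
Thus $\Delta_N-\Delta_s\ge(N-s)\tau_--o(N)$, and $f_N(\lambda)=o(N)$ follows.

Finally, $\Delta_N\ge N\tau_--f_N(\tau_-)$, which gives the last assertion. ∎

### B. How Fast Is the Limit Reached?

We consider two models. In the *independent* model, the samples are i.i.d. and $\Sigma=\mathbb E\,x_1x_1^T$. In the *shuffled* model, they are the rows of a fixed matrix $X$ in uniformly random order, and $\Sigma=X^TX/N$.

If $\tau_+=0$, the sketch is exact, so assume $\tau_+>0$ and put $H=\max(\Sigma,\tau_+)$. By Lemma 1, the leverage score $x_t^TH^{-1}x_t$ has mean exactly $\ell+1$. Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $\Sigma$ for $[\tau_+,\infty)$ and $[0,\tau_-)$.

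**Theorem 2.** *There is an absolute constant $C_*$ with the following property. In either model, suppose that $x_t^TH^{-1}x_t\le\nu$ almost surely. Let $0<p\le1/2$ and $L=\log(Nd/p)$, and suppose that*
$$\varepsilon:=C_*\sqrt{\nu L^3/N}\le1.$$
*Then, with probability at least $1-p$,*
$$\tau_--\varepsilon\tau_+\le\frac{\Delta_N}N\le(1+\varepsilon)\tau_+,$$
$$\|(R_N-\Delta_NI)\Pi_+\|\le\varepsilon N\tau_+,\qquad \|(R_N-N\Sigma)\Pi_-\|\le\varepsilon N\tau_+.$$
*In particular, if $m=\ell+1$, then*
$$\big\|R_N/N-\min(\Sigma,\tau)\big\|\le3\varepsilon\tau. \tag{6}$$

In the shuffled model, (6) reads $\|B^TB-(X^TX-N\tau I)_+\|\le3\varepsilon N\tau$. When $\nu=O(\ell)$, a stream of length $\tilde O(\ell/\varepsilon^2)$ suffices, whatever the spectrum.

For the proof, rescale so that $\tau_+=1$, and put
$$v=\nu L^2,\qquad \eta=\sqrt{vN},\qquad \|U\|_H=\|H^{-1/2}UH^{-1/2}\|.$$
Let $\Sigma_t=\mathbb E[x_tx_t^T\mid x_1,\dots,x_{t-1}]$. The symbols $C$ and $\lesssim$ denote or hide absolute constants. "With high probability" means with failure probability at most $pN^{-c}$, where any fixed $c$ can be obtained by enlarging the constants. We may therefore take union bounds over polynomially many events. Taking $C_*$ large makes $N/v$ exceed any required constant. The concentration tools are stated in the Appendix.

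**Lemma 2.** *With high probability, for all $t\le N$,*
$$\max\{\|A_t-t\Sigma\|_H,\ \Delta_t-t\}\lesssim\sqrt{\nu Lt}+\nu L, \tag{7}$$
*and*
$$\sum_{t\le N}\|\Sigma_t-\Sigma\|_H\lesssim\eta. \tag{8}$$

*Proof.* The vectors $z_t=H^{-1/2}x_t$ satisfy $\|z_t\|^2\le\nu$ and $\mathbb E(z_tz_t^T)^2\preceq\nu I$. Bernstein's inequality gives the first bound in (7).

Let $Q$ be the spectral projection of $\Sigma$ for $[0,1]$, and let $r$ be its corank. Lemma 1 gives $r\le\ell$, $\langle Q,\Sigma\rangle=\ell+1-r$, and
$$\Delta_t\le\tau_{\ell+1}(A_t)\le\sum_{s\le t}\frac{\|Qx_s\|^2}{\ell+1-r}.$$
The summands lie in $[0,\nu]$ and have mean one. Bernstein's inequality gives the second bound.

In the independent model, $\Sigma_t=\Sigma$. In the shuffled model, $\Sigma_t$ is the average of the last $j=N-t+1$ outer products. Applying the first bound to the reversed stream gives $\|\Sigma_t-\Sigma\|_H\lesssim\sqrt{\nu L/j}+\nu L/j$. Summing over $j$ proves (8). ∎

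Choose $t_0=\lceil Cv\rceil$ so that (7) implies $\|A_t-t\Sigma\|_H\le t/4$ and $\Delta_t\le5t/4$ for $t\ge t_0$. Since $\Sigma\succeq H-I$,
$$M_t\succeq A_t-\Delta_tI\succeq\tfrac{3t}4(H-3I)\qquad(t_0\le t\le N). \tag{9}$$

We next bound the shrinkage from below on every time interval.

**Lemma 3.** *With high probability, for all $0\le s\le t\le N$,*
$$\Delta_t-\Delta_s\ge\tau_-(t-s)-C\sqrt{v(t-s)}.$$

*Proof.* Fix $s,t$ and let $n=t-s$. We may assume that $m\le d$ and that $n/v$ exceeds a large constant, since otherwise the right side is nonpositive. Set $\beta=(\nu n)^{-1/2}$. For $M\succeq0$ of rank at most $m$, define
$$Z(M)=\sum_{i\le m}e^{-\beta\lambda_i(M)}=m-\operatorname{tr}(I-e^{-\beta M}).$$
By (1), we have $1\le Z(M_u)\le m$ and $Z(M_u)\le e^{\beta\delta_u}Z(M_{u-1}+x_ux_u^T)$. For any $\Sigma'\succeq0$, with $\tau'=\tau_m(\Sigma')$, Lemma 1 gives
$$\langle\Sigma',e^{-\beta M}\rangle\ge m\tau'-\langle\min(\Sigma',\tau'),I-e^{-\beta M}\rangle\ge\tau'Z(M). \tag{10}$$

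*One insertion.* Call $M$ *regular* if $I+\beta M\succeq H/3$. Let $M$ be regular with rank less than $m$, and let $x^TH^{-1}x\le\nu$. Put $g(\theta)=x^Te^{-\beta(M+\theta xx^T)}x$, so that
$$Z(M+xx^T)=Z(M)-\beta\int_0^1g(\theta)\,d\theta.$$
Let $y_i$ be the eigenvalues of $\beta(M+\theta xx^T)$, and let $c_i$ be the squared coordinates of $x$ in its eigenbasis. Differentiating the matrix exponential gives
$$-g'(\theta)=\beta\sum_{i,j}c_ic_j\frac{e^{-y_i}-e^{-y_j}}{y_j-y_i},$$
where the quotient is $e^{-y_i}$ when $y_i=y_j$. For $y_i\le y_j$, the quotient is at most $2e^{-y_i}/(1+y_j-y_i)$, and hence at most $2e^{-y_i}(1+y_i)/(1+y_j)$. Thus
$$0\le-g'(\theta)\le4\beta\Big(\sum_ic_i(1+y_i)e^{-y_i}\Big)\Big(\sum_j\frac{c_j}{1+y_j}\Big).$$
Regularity bounds the second sum by $3\nu$. Splitting the first sum at $y_i=L$ bounds it by
$$(1+L)g(\theta)+3\nu(1+L)^2e^{-L}\lesssim L\,(g(0)+1).$$
Consequently, with $\kappa=C\beta\nu L=C\sqrt{v/n}\le1$,
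$$Z(M+xx^T)\le Z(M)-\beta(1-\kappa)\,x^Te^{-\beta M}x+\beta\kappa. \tag{11}$$

*A supermartingale.* Let $\pi_u=\min\{\tau_m(\Sigma_u),1\}$ and $s'=s+t_0+\lceil1/\beta\rceil$. Then $s'\le t$ and $s'-s\lesssim\sqrt{vn}$. For $u\ge s'$, consider
$$Z(M_u)\exp\Big(\beta\sum_{s'<j\le u}(\pi_j-2\kappa-\delta_j)\Big),$$
stopped when $M_u$ first fails to be regular. By (10), (11) and $Z(M_u)\ge1$, this is a nonnegative supermartingale. Its initial value is at most $d$.

On the event (7), it is never stopped. Indeed, a convex combination of (9) and $M_u\succeq0$ gives $M_u\succeq(H-3I)/(3\beta)$. Markov's inequality and $L/\beta=\sqrt{vn}$ now show that, with high probability,
$$\Delta_t-\Delta_s\ge\sum_{s<u\le t}\pi_u-C\sqrt{vn}. \tag{12}$$
In the independent model $\pi_u=\tau_-$, which proves the lemma in that case.

*The shuffled model.* Draw an auxiliary i.i.d. stream from the rows of $X$, with Gram matrices $A'_j$. Sketch it with parameters $(m-1,m)$ in place of $(\ell,m)$. Its shrinkage satisfies $\Delta'_j\le\tau_m(A'_j)\le\tau_{\ell+1}(A'_j)$. Hence (7), (9) and the argument above apply to it with the same $H$ and $\nu$. With high probability,
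$$\tau_m(A'_j)\ge\Delta'_j\ge a_j:=j\tau_--C\sqrt{vj}.$$
The function $A\mapsto(a_j-\tau_m(A))_+$ is convex and at most $N$, so its expectation at $A'_j$ is at most $pN^{1-c}$. By Hoeffding's comparison, the same bound holds at the Gram matrix of the last $j$ shuffled rows. Markov's inequality then gives $j\tau_m(\Sigma_{N-j+1})\ge a_j-1$ with high probability. Thus $\pi_u\ge\tau_--C\sqrt{v/(N-u+1)}$ for all $u$. These deficits sum to $O(\sqrt{vn})$ on any interval of length $n$, and (12) completes the proof. ∎

From now on we work on the events of Lemmas 2 and 3. For $t\ge t_0$, put $K'_t=K_t-K_{t_0}$ and $U_t=A_t-t\Sigma+K_{t_0}$. Since $\|K_{t_0}\|\lesssim v$,
$$M_t=t\Sigma-\Delta_tI+U_t+K'_t,\qquad \|U_t\|_H\lesssim\sqrt{vt}. \tag{13}$$
Let $\Pi$ be the spectral projection of $\Sigma$ for $[10,\infty)$. The next lemma removes any dependence on the largest eigenvalues.

**Lemma 4.** *For $t_0\le t\le N$, we have $w_t:=\|H^{1/2}\Pi K'_t\|\lesssim\sqrt{vt}$.*

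*Proof.* Let $\bar w=\max_{t_0\le t\le N}w_t/\sqrt t$. A unit vector $y\in\ker M_t$ satisfies $y^THy\le3$ by (9). Multiply (13) by $H^{-1/2}\Pi$ on the left and by $y$ on the right. Since $t-\Delta_t/10\ge7t/8$, we obtain
$$\tfrac{7t}8\|H^{1/2}\Pi y\|\le C\sqrt{vt}+w_t/10.$$
By (2), the range of $D_t$ lies in $\ker M_t$ and $\|D_t\|\le\delta_t$. Therefore
$$\|H^{1/2}\Pi D_t\|\le\frac{8\delta_t}{7\sqrt t}\big(C\sqrt v+\bar w/10\big).$$
For $s>t_0$, the bound $\Delta_s\le5s/4$ gives $\delta_s/\sqrt s\le\sqrt5\,(\sqrt{\Delta_s}-\sqrt{\Delta_{s-1}})$. Hence $\sum_{t_0<s\le t}\delta_s/\sqrt s\le\frac52\sqrt t$. It follows that $\bar w\le\frac{20}7(C\sqrt v+\bar w/10)$, and so $\bar w\lesssim\sqrt v$. ∎

*Proof of Theorem 2.* The bounds on $\Delta_N$ follow from Lemmas 2 and 3. We prove the two matrix bounds one spectral band at a time.

*Step 1: the bands.* Let $\alpha=\eta/N$. Divide $[1,10)$ into *upper* bands, according to whether $\lambda-1$ lies in $[0,\alpha)$ or in $[a,2a)$ for $a=\alpha,2\alpha,4\alpha,\dots$. Divide $[0,\tau_-)$ into *lower* bands in the same way, using $\tau_--\lambda$. On each side, call the first band the *nearest* one and assign it $a=\alpha$. There are $O(L)$ bands.

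Fix a band that contains eigenvalues of $\Sigma$. Let the columns of $V$ be an orthonormal eigenbasis for it, with $\Sigma V=V\Lambda$. For an upper band, set $\Gamma=\Lambda-I$ and $G_t=0$. For a lower band, set
$$h_t=\Delta_t-(\tau_--a/2)t,\qquad h_t^*=\max_{0\le s\le t}h_s,\qquad \rho_t=h_t^*-h_t,$$
$$\Gamma=(\tau_--a/2)I-\Lambda,\qquad G_t=t\Gamma+h_t^*I.$$
In the latter case $\|\Gamma\|\le3a/2$, and Lemma 3 gives
$$0\le\rho_t\le\max_{n\ge0}\big(C\sqrt{vn}-an/2\big)\lesssim v/a\le\eta. \tag{14}$$
In a nearest band, $\|\Gamma\|\le\alpha$. In every other band, $\gamma I\preceq\Gamma\preceq3\gamma I$ for some $\gamma>0$.

Define the adapted process $F_t=K'_tV-VG_t$, and let $\phi=\max_{t_0\le t\le N}\|F_t\|$. Our aim is to show $\phi\lesssim\eta$. The definitions give $\|F_{t_0}\|\lesssim v$ and $\phi\lesssim N$. Since $\Pi V=0$, Lemma 4 gives
$$\|H^{1/2}F_t\|\le w_t+\sqrt{10}\,\phi\lesssim\eta+\phi. \tag{15}$$

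*Step 2: the noise.* Let $t_0\le n\le N$. In this step and the next, sums run over $t_0<t\le n$. Summation by parts gives
$$\sum V^TU_t(F_t-F_{t-1})=V^TU_nF_n-V^TU_{t_0}F_{t_0}-\sum V^T(x_tx_t^T-\Sigma)F_{t-1}.$$
Since $\|H^{1/2}V\|\le\sqrt{10}$, the boundary terms are $O(\eta(\eta+\phi))$ by (13) and (15). By (8), replacing $\Sigma$ with $\Sigma_t$ in the last sum costs the same amount.

For each of the $O(L)$ values $q=\eta,2\eta,4\eta,\dots$ up to $CN$, consider the martingale
$$\sum V^T(x_tx_t^T-\Sigma_t)F_{t-1}\,\mathbf 1\{\|H^{1/2}F_{t-1}\|\le q\}.$$
When the indicator is one, $\|V^Tx_t\|^2\le10\nu$ and $\|F_{t-1}^Tx_t\|^2\le\nu q^2$. The increments therefore have norm $O(\nu q)$. Both predictable variations have norm at most $10\nu q^2\sum\|\Sigma_t\|_H$, which is $O(\nu q^2N)$ on the event (8). Freedman's inequality bounds the martingale by $O(q\eta)$ with high probability, simultaneously for all $n$, all $q$ and all bands. Choosing the first $q$ that exceeds the bound in (15) yields
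$$\Big\|\sum V^TU_t(F_t-F_{t-1})\Big\|\lesssim\eta(\eta+\phi). \tag{16}$$

*Step 3: an energy inequality.* We claim that for every $n$ there is a matrix $Y\succeq0$ with $\|Y\|\lesssim N(\eta+\phi)$ such that
$$F_n^TF_n+\Gamma Y+Y\Gamma\preceq\omega I,\qquad \omega=C\eta(\eta+\phi). \tag{17}$$
In both cases we sum the elementary inequality
$$F_t^TF_t-F_{t-1}^TF_{t-1}\preceq F_t^T(F_t-F_{t-1})+(F_t-F_{t-1})^TF_t.$$

For an upper band, (13) gives $F_t=(M_t-U_t)V-V(t\Gamma-(\Delta_t-t)I)$, and $F_t-F_{t-1}=D_tV$. Since $M_tD_t=0$,
$$F_t^T(F_t-F_{t-1})=-V^TU_t(F_t-F_{t-1})-t\Gamma V^TD_tV+(\Delta_t-t)V^TD_tV.$$
The matrices $V^TD_tV$ are positive semidefinite and sum to $V^TF_n\preceq\phi I$. Also $\Delta_t-t\le C\eta$. Together with (16), this proves (17) with $Y=\sum tV^TD_tV$.

For a lower band, $t\Lambda-\Delta_tI=\rho_tI-G_t$, so (13) gives
$$F_t=(M_t-U_t-\rho_tI)V. \tag{18}$$
Let $\zeta_t=h_t^*-h_{t-1}^*\ge0$. Then $\rho_t\zeta_t=0$, because the running maximum increases only when it is attained. Using $F_t-F_{t-1}=D_tV-V(\Gamma+\zeta_tI)$ and $M_tD_t=0$, we obtain
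$$F_t^T(F_t-F_{t-1})=-V^TU_t(F_t-F_{t-1})-V^TM_tV\,\Gamma-\zeta_tV^TM_tV-\rho_tV^TD_tV+\rho_t\Gamma.$$
The third and fourth terms are negative semidefinite. By (14), the last term has norm $O(v)$, and so contributes $O(vN)=O(\eta^2)$ in total. This proves (17) with $Y=\sum V^TM_tV$. The bound on $\|Y\|$ follows from (13), (14) and (18).

*Step 4: closing the estimate.* The matrix $\Gamma Y+Y\Gamma$ need not be positive semidefinite, so it cannot simply be dropped from (17). In a nearest band, however, $\|\Gamma\|\|Y\|\lesssim\alpha N(\eta+\phi)\lesssim\omega$. In any other band, evaluating (17) at a leading unit eigenvector of $Y$ gives $2\gamma\|Y\|\le\omega$, and hence $\|\Gamma\|\|Y\|\le3\omega/2$. In both cases $\|F_n\|^2\lesssim\omega$. Maximizing over $n$ gives $\phi^2\lesssim\eta(\eta+\phi)$, and therefore $\phi\lesssim\eta$.

For an upper band, it follows that $\|K_NV\|\lesssim\eta$. Lemma 4 also gives $\|K_N\Pi\|\lesssim\eta$. For a lower band,
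$$(N\Sigma-R_N)V=F_N+K_{t_0}V+\rho_NV,$$
which has norm $O(\eta)$. For mutually orthogonal projections $Q_j$ and any matrix $E$, we have $\|E\sum_jQ_j\|^2\le\sum_j\|EQ_j\|^2$. Combining the $O(L)$ bands bounds both matrix errors by $O(\eta\sqrt L)\le\varepsilon N$.

When $m=\ell+1$, we have $\Pi_++\Pi_-=I$, and adding the three error bounds gives (6). ∎

### C. Which Projection Does SoDA Learn?

By (3) and Theorem 2, $\tilde S_w$ acts approximately as $S_w-(\Delta_N/N)I$ on the range of $\Pi_+$. This is a negative ridge, and it can exceed the within-class variance. Let
$$J(w)=\frac{w^TS_bw}{w^TS_ww}$$
be the true Fisher score of a direction $w$.

**Theorem 3.** *Suppose that $S_w\to\Sigma_w$, $S_b\to\Sigma_b$ and $\bar x\to\bar x_\infty$. Put $\Sigma=\Sigma_w+\Sigma_b+\bar x_\infty\bar x_\infty^T$.*

*(a) We have*
$$\Sigma_w-\min(\Sigma,\tau_+)-o(1)I\ \preceq\ \tilde S_w\ \preceq\ \Sigma_w-\min(\Sigma,\tau_-)+o(1)I.$$

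*(b) Suppose also that $\Sigma_w=\sigma^2I$ with $\sigma>0$, and that $m<d$. For each $N$, let $P$ be any matrix with orthonormal columns. Let $z\ne0$ be a real vector with $P^TS_bPz=\theta P^T\tilde S_wPz$ for some $\theta\ge0$. Then $J(Pz)\to0$, whereas $\max_wJ(w)\to\|\Sigma_b\|/\sigma^2$.*

*Proof.* Part (a) is Theorem 1 combined with (3).

For (b), monotonicity gives $\tau_-\ge\tau_m(\sigma^2I)=\sigma^2d/m>\sigma^2$. Hence, for some $c>0$,
$$\Sigma_w-\min(\Sigma,\tau_-)=-\min\big(\Sigma_b+\bar x_\infty\bar x_\infty^T,\ \tau_--\sigma^2\big)\preceq-c\,\Sigma_b.$$
Normalize $w=Pz$ to unit length, and note that $w^TS_bw=\theta\,w^T\tilde S_ww$. If $\theta=0$, then $w^TS_bw=0$. If $\theta>0$, then (a) gives
$$0\le w^T\tilde S_ww\le-c\,w^T\Sigma_bw+o(1).$$
In both cases $w^TS_bw=o(1)$, while $w^TS_ww\to\sigma^2$. ∎

If $P$ has at least $k+\operatorname{rank}S_b$ columns, then zero is a generalized eigenvalue with at least $k$ independent eigenvectors. The $k$ components with the largest real eigenvalues then all have scores tending to zero, however well the classes are separated.

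We now turn to compensated SoDA. Assume $S_w\succ0$; otherwise add the same ridge to $S_w$ and $S_w^\sharp$. For a subspace $\mathcal W$, let $\mu_j(\mathcal W)$ be the $j$th largest generalized eigenvalue of $(S_b,S_w)$ restricted to $\mathcal W$. Let $\mathcal H$ be the range of $\Pi_+$. The numbers $\mu_j(\mathcal H)$ are the scores of offline FDA after projection onto the principal components of $\Sigma$ above the threshold, in the manner of [17].

**Theorem 4.** *Let $\mathcal W_k$ be the span of the first $k$ components of compensated SoDA. Let $s_{\mathcal H}$ be the minimum of $w^TS_ww$ over unit vectors in $\mathcal H$. On the event of Theorem 2, for every $j\le\min(k,\dim\mathcal H)$,*
$$\frac{\mu_j(\mathcal H)}{1+\varepsilon\tau_+/s_{\mathcal H}}\le\mu_j(\mathcal W_k)\le\mu_j(\mathbb R^d).$$

*Proof.* Define $J^\sharp$ and $\mu_j^\sharp$ with $S_w^\sharp$ in place of $S_w$. By (4), $J^\sharp\le J$ everywhere. Theorem 2 gives $\|K_N\Pi_+\|\le\varepsilon N\tau_+$, so $J^\sharp\ge J/(1+\varepsilon\tau_+/s_{\mathcal H})$ on $\mathcal H$. The Courant–Fischer theorem yields
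$$\mu_j(\mathbb R^d)\ge\mu_j(\mathcal W_k)\ge\mu_j^\sharp(\mathcal W_k)=\mu_j^\sharp(\mathbb R^d)\ge\mu_j^\sharp(\mathcal H)\ge\frac{\mu_j(\mathcal H)}{1+\varepsilon\tau_+/s_{\mathcal H}}.\qquad∎$$

### D. Discussion

*1) SoDA vs. FDA.* The score comparisons in [1] treat $\tilde S_w$ as a positive definite covariance matrix. Theorem 3 shows that this premise fails for isotropic noise whenever $\Sigma_b\ne0$ and the buffer has fewer than $d$ rows. The theorem concerns selection by largest eigenvalue. It does not cover implementations that keep all components or rank them by absolute value, and it makes no claim about the experiments in [1].

*2) Long streams vs. the worst case.* The deterministic guarantee gives only $\|K_N\|\le\Delta_N$. This bounds the loss by the factor $1+O(\tau_+/s_{\mathcal H})$, which tends to one only if the sketch grows. In Theorem 4 the factor is $1+\tilde O(\sqrt{\nu/N})\,\tau_+/s_{\mathcal H}$ at fixed memory.

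*3) Larger buffers.* For $m=\ell+1$, Theorem 2 covers the whole spectrum. For larger $m$, it gives no rate on the eigenvalues in $[\tau_-,\tau_+)$. There we have only the description in Theorem 1.

## V. Examples

The following examples are exact calculations; we report no experiments.

**A two-class stream.** Take two equally likely classes with means $\pm be_1$, where $b\ge3$, and identity within-class covariance. Let $d=1001$, $\ell=100$ and $m=101$. Then $\tau=10$, and Theorem 1 gives
$$\tilde S_w\to\operatorname{diag}(-9,0,\dots,0),\qquad S_w^\sharp\to\operatorname{diag}(1,10,\dots,10).$$
The optimal direction $e_1$ has limiting score $b^2$, but SoDA's criterion assigns it $-b^2/9$. Compensated SoDA recovers both the direction and its score.

**The rate is optimal.** Let $d=m=\ell+1\le\nu$. Draw $x=\sqrt\nu\,e_i$ with probability $1/\nu$ for each $i$, and $x=0$ otherwise. Then $\Sigma=H=I$ and $\tau=1$. We have $e_1^TR_Ne_1\le e_1^TA_Ne_1$, and the right side is distributed as $\nu\operatorname{Bin}(N,1/\nu)$. For $N\ge C\nu$, the Berry–Esseen theorem shows that it is below $N-\sqrt{\nu N}$ with probability bounded away from zero. The error in (6) is then at least $\sqrt{\nu/N}$. So, in the independent model, Theorem 2 is optimal up to logarithmic factors.

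**A doubled buffer has no universal threshold.** Let $\ell=2$ and $m=d=4$, with basis $e_0,\dots,e_3$. After an initial sample $2e_0$, repeat one of the following periods, where $(i,j)$ runs over $(1,2),(2,3),(1,3)$.

- The three blocks $(\sqrt3\,e_0,\ \sqrt{9/8}\,e_i,\ \sqrt{9/8}\,e_j)$.
- The three blocks $(2e_0,e_i,e_j)$, followed by the block $(e_1,e_2,e_3)$.

Both streams have $\Sigma=\operatorname{diag}(1,\frac14,\frac14,\frac14)$, so $\tau_-=1/4$ and $\tau_+=3/8$. Each block fills the buffer, and the shrinking step leaves a single row along $e_0$. The shrinkage per block is $9/8$ in the first stream and $1$ in the second. Thus $M_N/N$ tends to $\frac58e_0e_0^T$ and $\frac23e_0e_0^T$, respectively. For the doubled buffer, $\Sigma$ alone does not determine the limit.

## VI. Conclusion

We have determined what a Frequent Directions sketch of fixed size discards on a long stream. With $\ell+1$ rows it discards $\min(\Sigma,\tau)$ per sample, and on independent or shuffled data this holds up to $\tilde O(\sqrt{\nu/N})\,\tau$ in spectral norm. Larger buffers lie between two such laws. In SoDA the discarded matrix acts as a negative ridge, which can reverse the sign of every informative eigenvalue. Storing the accumulated shrinkage removes this ridge above the threshold and gives a Fisher score guarantee that improves with the length of the stream.

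## Appendix

**Freedman's and Bernstein's inequalities** [18], [19]. Let $\xi_t$ be $d_1\times d_2$ martingale differences with $\|\xi_t\|\le b$. Let $\sigma_n^2$ be the larger of $\|\sum_{t\le n}\mathbb E_{t-1}\xi_t\xi_t^T\|$ and $\|\sum_{t\le n}\mathbb E_{t-1}\xi_t^T\xi_t\|$. For $z,\sigma>0$,
$$\Pr\Big(\exists n:\ \Big\|\sum_{t\le n}\xi_t\Big\|\ge z\ \text{ and }\ \sigma_n^2\le\sigma^2\Big)\le(d_1+d_2)\exp\Big(-\frac{z^2/2}{\sigma^2+bz/3}\Big).$$
Bernstein's inequality is the case of independent summands and a fixed $n$.

**Hoeffding's comparison** [20], [21]. Fix a finite collection of symmetric matrices. Let $T$ and $T'$ be the sums of $j$ uniform draws without and with replacement, respectively. Then $\mathbb E\,\psi(T)\le\mathbb E\,\psi(T')$ for every continuous convex function $\psi$. Bernstein's inequality for symmetric matrices is proved by bounding the expectation of the convex function $\operatorname{tr}\exp$, so it also holds for sampling without replacement.
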